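# How Many Dimensions Does a Perturbed Optimization Oracle Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with $N$ experts whose losses are accessed through an offline optimization oracle. Hazan and Koren showed that small regret then costs $\tilde\Theta(\sqrt N)$. Agarwal, Gonen and Hazan reduced the cost to $\mathrm{polylog}\,N$ by presenting the experts as points of $\mathbb R^d$, $d=\lceil\log N\rceil$, and letting the oracle accept a linear perturbation. We study how far this dimension can be lowered. For every presentation in $\mathbb R^d$, every algorithm has oracle complexity $2^{\Omega(\sqrt{\log N/d})}$. For every $d\ge2$, some presentation attains $2^{O(\sqrt{\log N\log d/d})}\,\mathrm{polylog}\,N$. Thus one dimension gives no polynomial gain, every fixed dimension from two onwards gives $2^{\Theta(\sqrt{\log N})}$, and polynomial equivalence with statistical learning requires dimension $(\log N)^{1-o(1)}$. Corresponding bounds hold for computing equilibria of zero-sum games.

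## 1 Introduction

An offline optimization oracle makes statistical learning of $N$ hypotheses easy: one call on $O(\log N/\epsilon^2)$ samples suffices. Online learning with the same oracle is exponentially harder [11]. Agarwal, Gonen and Hazan [1] removed this gap by letting the learner add a linear term to the objective. They showed that Follow-the-Perturbed-Leader (FTPL) then learns non-convex Lipschitz losses on $\mathbb R^d$ with $\mathrm{poly}(d,1/\epsilon)$ calls.

To reconcile the two results, they place the $N$ experts on a hypercube of dimension $\lceil\log N\rceil$. They attribute the improvement to the linear perturbations available in this low-dimensional presentation. The dimension therefore measures how much the oracle has been strengthened. Dimension $0$ is the model of [11], and dimension $N$ permits a separate perturbation of each expert.

In this paper we ask what the best presentation in a given dimension can achieve. We prove a lower bound that holds for all point sets and all algorithms. We then construct a point set and an algorithm that match it up to a factor $O(\sqrt{\log d})$ in the exponent.

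### 1.1 Setting and Main Result

#### 1.1.1 Basic definitions and assumptions

A *presentation* of $N$ experts is a set $\mathcal W\subset\mathbb R^d$ of $N$ points, known to the learner. An oblivious adversary fixes arbitrary losses $\ell_1,\dots,\ell_T:\mathcal W\to[0,1]$. On round $t$, a possibly randomized learner predicts $w_t\in\mathcal W$ and then gains oracle access to $\ell_t$. Its average regret is
$$\frac1T\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\mathcal W}\frac1T\sum_{t=1}^T\ell_t(w).$$
Logarithms are to base $2$. All hidden constants are absolute, and $N$ exceeds a sufficiently large absolute constant.

#### 1.1.2 The offline oracle model

After round $t$ the learner may use the two oracles of [1]:

1. A **value oracle**, which returns $\ell_i(w)$ for given $i\le t$ and $w\in\mathcal W$.
2. An **offline optimization oracle**, which receives indices $i_1,\dots,i_r\le t$ and any $\sigma\in\mathbb R^d$, and returns a minimizer over $\mathcal W$ of $\sum_j\ell_{i_j}(w)-\sigma^\top w$.

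Only losses that the learner has received may be submitted. If it could submit arbitrary functions of its own, it could perturb each expert separately, and the presentation would play no role.

The *oracle complexity* of a learner is the worst-case number of rounds plus oracle calls. Let $Q_\epsilon(\mathcal W)$ be the least oracle complexity that guarantees expected average regret at most $\epsilon$, for every loss sequence and every tie-breaking rule of the oracle.

#### 1.1.3 Main result

**Theorem 1.** Every $N$-point set $\mathcal W\subset\mathbb R^d$ satisfies
$$\log Q_{1/2}(\mathcal W)=\Omega\left(\sqrt{\frac{\log N}{d}}+\log\log N\right).$$
If $d=1$, then $Q_{1/2}(\mathcal W)=\Omega(\sqrt N)$.

The hard losses are binary, and some expert has zero loss. The bound remains valid if the oracle accepts arbitrary real weights on past losses.

**Theorem 2.** For every $d\ge2$ there is an $N$-point set $\mathcal W\subset\mathbb R^d$ such that, for all $\epsilon\in(0,1/2]$,
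$$\log Q_\epsilon(\mathcal W)=O\left(\sqrt{\frac{\log N\,\log d}{d}}+\log\log N+\log\frac1\epsilon\right).$$

Together with the $\tilde O(\sqrt N/\epsilon^2)$ algorithm of [11, Theorem 1], which uses no perturbation, these theorems give the following picture.

**Corollary 1.** At $\epsilon=1/2$, the oracle complexity of the best presentation is as follows.

| Dimension | Oracle complexity |
|---|---|
| $d=1$ | $\tilde\Theta(\sqrt N)$ |
| any fixed $d\ge2$ | $2^{\Theta(\sqrt{\log N})}$, with constants depending on $d$ |
| $d=(\log N)^\theta$, fixed $0<\theta<1$ | $2^{(\log N)^{(1-\theta)/2+o(1)}}$ |

Moreover, oracle complexity $\mathrm{polylog}\,N$ requires $d=\Omega(\log N/(\log\log N)^2)$.

In particular, the dimension used in [1] is optimal up to a factor $O((\log\log N)^2)$. We treat games in Section 5.

### 1.2 Related Work

**Linearly perturbed oracles.** Suggala and Netrapalli [16] improved the regret of [1] to $O(GDd^{3/2}\sqrt T)$, where $G$ is the $\ell_1$-Lipschitz constant and $D$ is the $\ell_\infty$-diameter. Charikar, Pabbaraju and Tewari [4] adapt FTPL to curvature. Earlier, Dudík et al. [8] obtained regret $O(d\sqrt T/\delta)$ for distinct points of $[0,1]^d$ whose different values in each coordinate are $\delta$-separated.

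With the experts on a grid, the bound of [8] gives oracle complexity $O(d^2N^{2/d}/\epsilon^2)$. This is polylogarithmic for $d=\Theta(\log N/\log\log N)$. In fixed dimension, a packing argument shows that the guarantees of [1, 8, 16] for arbitrary bounded losses are polynomial in $N$ under every presentation. Theorem 2 replaces the exponent $\log N/d$ by roughly its square root.

**Lower bounds.** The bound of [11], and the recent tradeoffs of Attias, Hanneke and Ramaswami [2], concern unperturbed oracles. We take from [11] the idea of a sequence of hidden good experts, each concealed by its predecessor. We know of no published lower bound of the present kind, covering all presentations and all adaptive choices of perturbation.

**Geometric partitions.** Lemma 4 is a version of Clarkson's random-sampling construction of cuttings [6]. See Ezra et al. [10] for the dependence of this construction on the dimension. Our use of it follows the theory of partitions with low crossing number [5, 14].

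**Hashing and search.** Isolation by hashing goes back to Valiant and Vazirani [17], and Ermon et al. [9] combine hashing with optimization oracles. Lemma 6 is a standard probabilistic construction of a disperser, as in [15]. Locating a perturbed maximum by a top-down search is the idea behind A\* sampling [13].

### 1.3 Overview and Techniques

#### 1.3.1 Why the standard lower bound does not extend

On a line, a hidden expert can be placed between two known experts that are equally good. No linear perturbation will expose it. In the plane this already fails: if $\mathcal W$ is in convex position, every point is the unique maximizer of some linear function.

We instead conceal experts with high probability. Every point set contains a tree of nested clusters in which each halfspace splits very few clusters. In each active cluster, the adversary first runs the construction recursively in all children. It then runs it once more in one secret child. A halfspace that contains no currently good point can reach the secret child only by splitting it, which is unlikely.

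Each level doubles the number of rounds. With $L$ levels, the clusters must shrink by a factor of about $2^{O(dL)}$ per level. This gives $L\approx\sqrt{\log N/d}$.

#### 1.3.2 Computing a perturbed leader with many calls

Two coordinates, arranged on a parabola, let the oracle optimize over any subtree of a fixed binary tree. We use such calls to find the leader under a perturbation that the oracle cannot express directly. Each node of a tree of experts receives noise, whose scale decreases geometrically with depth. Only a few nodes at each depth are then plausible ancestors of the leader, and a beam search finds them.

With $d$ coordinates we have $\lfloor d/2\rfloor$ different binary trees. We use them as hash functions, which lets us search among $K$ children at a cost of about $K^{O(1/d)}$.

## 2 Preliminaries

### 2.1 Online learning via stability

**Lemma 1** (FTL-BTL [12]). Let $P:\mathcal W\to[0,\infty)$, and let $x_t$ minimize $\sum_{i<t}\ell_i-P$. Then
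$$\sum_{t=1}^T\ell_t(x_t)-\min_w\sum_{t=1}^T\ell_t(w)\le\max_wP(w)+\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x_{t+1})\big).$$

### 2.2 The exponential distribution

We use exponential variables $\xi$ with $\Pr[\xi>z]=16^{-z}$ for $z\ge0$. They satisfy $\mathbb E\,8^\xi=4$ and
$$\Pr[\xi>\theta+z]\ge16^{-z}\Pr[\xi>\theta]\qquad(\theta\in\mathbb R,\ z\ge0).\tag{1}$$

### 2.3 Halfspaces and polytopes

We use three standard facts.

- Halfspaces cut at most $(N+1)^{d+1}$ different subsets out of $N$ points in $\mathbb R^d$.
- A collection of $r$ hyperplanes divides $\mathbb R^d$ into at most $(r+1)^d$ full-dimensional cells.
- Fix one vertex in each face of a $d$-dimensional polytope. Every point of the polytope lies in the convex hull of the fixed vertices of some chain of faces $F_d\supset\dots\supset F_0$, where $\dim F_i=i$.

For the last fact, follow the ray from the fixed vertex of $F_d$ through the point until it leaves the polytope, and recurse in a facet containing the exit point.

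## 3 The Lower Bound

In this section we prove Theorem 1. The oracle breaks ties lexicographically. Omitted proofs, here and later, appear in the Appendix.

### 3.1 Reduction to hidden sequences

Let $V_0,\dots,V_n$ be random nonempty subsets of $\mathcal W$. Put $S_t=\bigcup_{i\ge t}V_i$ and $p=1/(8n)$. We call these sets a *hidden sequence of length $n$* if, for every $t<n$ and conditionally on any value of $(V_0,\dots,V_t)$:

- **(H1)** each point of $\mathcal W$ belongs to $S_{t+1}$ with probability at most $p$;
- **(H2)** each halfspace disjoint from $V_t$ meets $S_{t+1}$ with probability at most $p$.

Define $\tau_t(w)=\max\{i\le t:w\in V_i\}$, with value $-1$ if there is no such $i$. Write $\tau=\tau_n$.

**Lemma 2.** Suppose that $\mathcal W$ has a hidden sequence of length $n$.

(a) Fix $t<n$ and condition on $V_0,\dots,V_t$. For any real function $\psi$ and any $\sigma\in\mathbb R^d$, the lexicographically first minimizers of
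$$\psi(\min\{\tau(w),t\})-\sigma^\top w\qquad\text{and}\qquad\psi(\tau_t(w))-\sigma^\top w$$
coincide with probability at least $1-2p$.

(b) $Q_{1/2}(\mathcal W)\ge n$.

*Proof.* (a) Order $\mathcal W$ by decreasing $\sigma^\top w$, breaking ties lexicographically. For small $\eta>0$, this is the order induced by the single vector $\sigma-(\eta,\eta^2,\dots,\eta^d)$. Let $a$ be the first point of $V_t$ in this order. The set $H$ of points preceding $a$ is cut out by a halfspace disjoint from $V_t$.

Let $\hat w$ be the first minimizer of the second objective. Both $H$ and $\hat w$ are determined by the conditioning. By (H1) and (H2), $S_{t+1}$ avoids $H\cup\{\hat w\}$ with probability at least $1-2p$. Assume that it does.

The two objectives agree outside $E=S_{t+1}\setminus V_t$. Every $w\in E$ comes after $a$, and $\min\{\tau,t\}$ equals $t$ at both $w$ and $a$. Hence the first objective, with its tie-breaking rule, prefers $a$ to $w$. Both minimizers therefore lie outside $E$, so they coincide.

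(b) Consider a learner of oracle complexity $Q<n$, and let $\ell_t(w)=\mathbf 1[\tau(w)<t]$. Every point of $V_n$ has zero loss. Any linear combination of $\ell_1,\dots,\ell_t$ is a function of $\min\{\tau,t\}$.

Define a simulated run, using the same coins and stopped after at most $Q$ steps. In this run, calls made after round $t$ are answered with $\tau_t$ in place of $\min\{\tau,t\}$. These calls, and the prediction $w_{t+1}$, are then determined by the coins and $V_0,\dots,V_t$.

By (a) and (H1), each simulated answer differs from the true answer to the same call with probability at most $2p$. By (H1), the simulated prediction $w_{t+1}$ belongs to $S_{t+1}$ with probability at most $p$.

Thus, with probability at least $1-2pQ\ge3/4$, the true run agrees with the simulated run and every prediction has loss $1$. The regret is always nonnegative, so the expected average regret is at least $3/4$. By averaging, the same holds for some fixed loss sequence. ∎

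### 3.2 Main Lemma

**Lemma 3.** Let $\mathcal W\subset\mathbb R^d$ have $N$ points. If $d\le\log N/(\log\log N)^2$, then $\mathcal W$ has a hidden sequence of length $2^{\Omega(\sqrt{\log N/d})}$. If $d=1$, it has one of length $\Omega(\sqrt N)$.

*Proof* **(of Theorem 1).** If $\sqrt{\log N/d}\ge\log\log N$, apply Lemmas 2 and 3. This also covers the claim for $d=1$.

Otherwise it suffices to show that $\Omega(\log N)$ rounds are needed. Start with $4^{\lfloor\log_4N\rfloor}$ experts. On each round retain a uniformly random quarter of them, and give loss $1$ to every expert not retained. For $\lfloor\log_4N\rfloor$ rounds, each prediction has expected loss at least $3/4$, while some expert has zero loss. ∎

### 3.3 Proof of Lemma 3

*Proof* **(of Lemma 3: one-dimensional case).** Take the largest $n$ with $16n(n+1)\le N$, and form $2(n+1)$ consecutive blocks of $8n$ points. Choose one uniform point independently in each block. Let $V_t$ consist of the chosen points in the $(t+1)$-st block from the left and the $(t+1)$-st block from the right.

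Property (H1) is immediate. Property (H2) holds because $S_{t+1}$ lies between the two points of $V_t$. ∎

In higher dimensions we need clusters that are rarely split. We use two kinds of *tests*. A halfspace *flags* a set $A\subseteq\mathcal W$ if it contains some but not all of $A$. A point $w\in\mathcal W$ *flags* $A$ if $w\in A$. A test that flags a set also flags its supersets.

Identify halfspaces that cut the same subset out of $\mathcal W$. There are then fewer than $2^b$ tests, for an integer $b=O(d\log N)$.

**Lemma 4.** Let $1/\delta$ be a positive integer and let $\Gamma=(10d/\delta)^{7d}$. For every $A\subseteq\mathcal W$ with $|A|\ge\Gamma$, there is a distribution over subsets of $A$ of size at least $|A|/\Gamma$, under which each test flags the subset with probability at most $\delta$.

**Lemma 5.** Suppose that $N\ge(50dm)^{7dL}$. There is a complete $m$-ary tree of depth $L$, with a nonempty set $A_v\subseteq\mathcal W$ at each node $v$, such that each child's set is contained in its parent's set and each test flags at most $b$ non-root nodes.

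*Proof.* Put $\mathcal W$ at the root. Given $A_v$, draw the sets of its children independently from Lemma 4 with $\delta=1/(5m)$. These sets may overlap. A set at depth $j$ has size at least $N/\Gamma^j$, so the process reaches depth $L$.

Fix a test, and let $D_v$ count the flagged proper descendants of $v$. We claim that $\mathbb E[2^{D_v}\mid A_v]\le2$. This holds at the leaves. An unflagged child has no flagged descendants, so it contributes a factor $1$. By induction, a flagged child contributes a factor of conditional expectation at most $4$. Hence
$$\mathbb E[2^{D_v}\mid A_v]\le(1+3\delta)^m\le e^{3/5}<2.$$
Markov's inequality gives $\Pr[D_{\rm root}>b]\le2^{-b}$. A union bound over the tests finishes the proof. ∎

*Proof* **(of Lemma 3: multiple dimensions).** Put $\lambda=\sqrt{\log N/d}\ge\log\log N$. Let $L=\lfloor c\lambda\rfloor$ and $m=8b2^L$. For a small enough absolute constant $c>0$,
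$$7dL\log(50dm)=O\big(dL(L+\log\log N)\big)\le\log N.$$
Fix the tree of Lemma 5.

For every binary string $\alpha$ of length less than $L$ and every node $v$ of depth $|\alpha|$, independently draw a uniform child $\pi(\alpha,v)$ of $v$. Define sets of nodes by $\mathcal A_\emptyset=\{\text{root}\}$ and
$$\mathcal A_{\alpha0}=\{\text{all children of nodes in }\mathcal A_\alpha\},\qquad\mathcal A_{\alpha1}=\{\pi(\alpha,v):v\in\mathcal A_\alpha\}.$$
Let $n=2^L-1$. Identify each $t\in\{0,\dots,n\}$ with its $L$-bit expansion, most significant bit first, and set
$$V_t=\bigcup_{v\in\mathcal A_t}A_v.$$

Fix $t<n$, and call $\alpha$ *open* if $\alpha0$ is a prefix of $t$. Condition on all the choices $\pi(\alpha,\cdot)$ for which $\alpha$ is not open. If $\alpha$ is open, no $i\le t$ begins with $\alpha1$. The conditioning therefore determines $V_0,\dots,V_t$, and also $\mathcal A_\beta$ for every prefix $\beta$ of $t$.

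Every $i>t$ begins with $\alpha1$ for some open $\alpha$. Thus
$$S_{t+1}\subseteq\bigcup_{\alpha\text{ open}}\ \bigcup_{v\in\mathcal A_{\alpha1}}A_v.\tag{2}$$
For open $\alpha$, we have $\mathcal A_{\alpha1}\subseteq\mathcal A_{\alpha0}$, and each node of $\mathcal A_{\alpha0}$ is selected with conditional probability $1/m$. Different open strings concern different depths.

A fixed point flags at most $b$ non-root nodes. By (2), it lies in $S_{t+1}$ with probability at most $b/m\le1/(8n)$.

Now let $H$ be a halfspace disjoint from $V_t$. For open $\alpha$, every $v\in\mathcal A_{\alpha0}$ has a leaf of $\mathcal A_t$ in its subtree. Hence $A_v$ meets $V_t$ and is not contained in $H$. If $H$ meets such an $A_v$, it therefore flags it. There are at most $b$ such nodes, so $H$ meets $S_{t+1}$ with probability at most $b/m$.

Averaging over the conditioning, with $V_0,\dots,V_t$ held fixed, gives (H1) and (H2). ∎

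## 4 Hierarchical FTPL

In this section we prove Theorem 2. We may assume that $d\le\log N$, since using only $\lfloor\log N\rfloor$ coordinates already gives the bound $\mathrm{poly}(\log N,1/\epsilon)$. Set
$$k=\lfloor d/2\rfloor,\qquad L=\left\lceil\sqrt{\frac{\log N}{d\log d}}\right\rceil,\qquad\kappa=\left\lceil\frac{\log N}{L}\right\rceil,\qquad K=2^\kappa,$$
$$\Lambda=(4K)^{1/k},\qquad\rho=8k,\qquad J=\lceil\Lambda\kappa\rceil,\qquad\Phi=2Jk^2(\kappa+1)^2+1.$$
The noise scale, horizon and beam width are
$$s=\frac{12}\epsilon,\qquad T=\left\lceil\frac{48\rho^L\log\Lambda}{\epsilon^2}\right\rceil,\qquad B=\left\lceil\frac{128\Lambda^3\Phi^2L^2}{\epsilon^2}\right\rceil.$$
If $\epsilon<1/N$, multiplicative weights [3] with the value oracle already has complexity $\mathrm{poly}(1/\epsilon)$. We therefore assume that $\epsilon\ge1/N$. Let $T_0\ge T$ be the horizon for $\epsilon=1/N$.

### 4.1 The presentation

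**Lemma 6.** There are maps $g_1,\dots,g_k:[K]\to\{0,1\}^\kappa$ with the following property. For every integer $0\le q\le\kappa$ and every $S\subseteq[K]$ with $|S|\ge k2^q$, some $g_i(S)$ has more than $2^q/\Lambda$ distinct prefixes of length $q$.

Identify the experts with $N$ strings $x\in[K]^L$. Their prefixes form a tree of depth $L$, with at most $K$ children per node.

Let $h_i(c)$ be $g_i(c)$ followed by a $\kappa$-bit name of $c$. For a node $v=(v_1,\dots,v_j)$, let $H_i(v)$ be the concatenation $h_i(v_1)\cdots h_i(v_j)$. With $\gamma=1/(4T_0)$, present expert $x$ as
$$\big(z_1(x),z_1(x)^2,\dots,z_k(x),z_k(x)^2\big),\qquad z_i(x)=\sum_{r=1}^{2\kappa L}\gamma^rH_i(x)_r,$$
padded with a zero if $d$ is odd. These points are distinct and do not depend on $\epsilon$.

Fix a round $t$ and write $f=-\sum_{r<t}\ell_r$. A *cylinder* is a set of the form $\{x:H_i(x)\text{ begins with }\beta\}$.

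**Lemma 7.** For any nonempty cylinder $C$, one optimization call and at most $T$ value calls give an estimate in $[\max_Cf-1,\ \max_Cf]$.

*Proof.* Let $q=|\beta|$ and $a=\sum_{r\le q}\gamma^r\beta_r$. Inside $C$ we have $|z_i-a|\le2\gamma^{q+1}$. Outside $C$, the first differing bit gives $|z_i-a|\ge\gamma^q/2$.

Up to a constant, the penalty $(z_i-a)^2/(4\gamma^{2q+2})$ is linear in the presentation. It lies in $[0,1]$ on $C$ and is at least $T_0^2>T+1$ elsewhere. Minimizing the cumulative loss plus this penalty therefore returns a point of $C$ that is within $1$ of optimal on $C$. Evaluate $f$ at this point. ∎

### 4.2 The algorithm

Let $s_j=s\rho^{L-j}$ for $0\le j\le L$. The noise has two parts, with all draws independent.

- For each level $j\in[L]$, draw $J$ uniform *targets* in $\{0,1\}^\kappa$. Let $U_j(c)$ be the length of the longest prefix shared by some $g_i(c)$ and some target of level $j$.
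- For each non-root node $v$, draw an exponential variable $\xi(v)$ as in Section 2.2.

For a node $v$ of depth $j$, define
$$P(v)=\sum_{l\le j}s_l\big(U_l(v_l)+\xi(v_{\le l})\big),\qquad M(v)=\max_{x\text{ below }v}f(x),$$
$$Y(v)=M(v)+P(v),\qquad X(v)=Y(v)-s_j\xi(v)\quad(j\ge1).$$
At the root, $Y=M$. The *perturbed leader* $x^*$ is the leaf maximizing $f+P$. It is almost surely unique.

> **Algorithm 1: Hierarchical FTPL (one round)**
>
> Draw fresh noise and let $\mathcal B_0=\{\text{root}\}$. For $j=1,\dots,L$:
>
> 1. For each $u\in\mathcal B_{j-1}$, each $i\le k$, and each prefix $\beta$ of a level-$j$ target, including the empty prefix, start from the string $H_i(u)\beta$. Repeatedly extend all retained strings by one bit in both ways and discard those with empty cylinders. Among the rest, retain up to $B$ with the largest estimates from Lemma 7. Stop at length $2\kappa j$.
> 2. Each resulting string encodes a child $v$ and comes with an estimate of $M(v)$, hence of $X(v)$. Keep one estimate per node. Let $\mathcal B_j$ consist of up to $B$ of these nodes with the largest estimated $X$.
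>
> Predict the leaf of $\mathcal B_L$ that maximizes $f+P$.

### 4.3 Main Lemma

**Lemma 8.** For every history of losses, Algorithm 1 predicts $x^*$ with probability at least $1-\epsilon/2$.

We also need to control the noise below a node. For $v$ of depth $j$, let
$$R(v)=\max_{x\text{ below }v}\frac{P(x)-P(v)}{s_j}.$$
This depends only on the noise at levels greater than $j$.

**Lemma 9.** For every node $v$, $\mathbb E\,8^{R(v)}\le\Lambda$.

*Proof.* Let $\Xi_i$ be the largest $\xi$ among the at most $K^i$ nodes that lie $i$ levels below $v$. These variables are independent, and $R(v)\le\sum_{i=1}^{L-j}\rho^{-i}(\kappa+\Xi_i)$. Also,
$$\mathbb E\,8^{\kappa+\Xi_i}\le4K^{i+3}\le(4K)^{4i}.$$
Applying Jensen's inequality to each factor gives
$$\mathbb E\,8^{R(v)}\le(4K)^{4\sum_{i\ge1}i\rho^{-i}}\le(4K)^{8/\rho}=\Lambda.\qquad∎$$

*Proof* **(of Theorem 2).** We first bound the regret of the exact perturbed leaders $x_t$. Their expected losses are unchanged if the same noise is used on all rounds, so we may apply Lemma 1. By Lemma 9 at the root and Jensen's inequality, $\mathbb E\max P\le s\rho^L\log\Lambda$.

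Fix a leaf $x$ and all the noise except $\xi(x)$. Up to a null event, $x_t=x$ exactly when $\xi(x)$ exceeds some threshold $\theta$. If $\xi(x)>\theta+1/s$, then also $x_{t+1}=x$. Applying (1) and summing over $x$ gives
$$\Pr[x_t\ne x_{t+1}]\le1-16^{-1/s}\le3/s.$$
The expected average regret of the exact leaders is thus at most
$$\frac{s\rho^L\log\Lambda}{T}+\frac3s\le\frac\epsilon2.$$
By Lemma 8, the expected average regret of Algorithm 1 is at most $\epsilon$.

Each round uses $O(LB^2kJ\kappa^2)$ estimates, and each estimate costs at most $T+1$ calls. The oracle complexity is therefore polynomial in $\Lambda$, $\rho^L$, $\log N$ and $1/\epsilon$. Finally,
$$\log\Lambda+L\log\rho=O\left(\sqrt{\frac{\log N\log d}{d}}+\log d\right),$$
and $\log d\le\log\log N$. ∎

### 4.4 Proof of Lemma 8

We first show that the targets leave few serious competitors among the children of one node.

**Lemma 10.** Let $U$ be distributed as $U_j$. For any reals $(a_c)$ indexed by a nonempty subset of $[K]$,
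$$\mathbb E\left[\frac{\sum_c2^{a_c+U(c)}}{\max_c2^{a_c+U(c)}}\right]\le\Phi.$$

*Proof.* Write $A=\sum_c2^{a_c}$. Since $\Pr[U(c)\ge q]\le Jk2^{-q}$, the numerator has expectation at most $Jk(\kappa+1)A$.

Sort the values as $a_{(1)}\ge a_{(2)}\ge\cdots$. Since $\sum_{r\le K}1/r\le\kappa+1$, some $r$ satisfies $r2^{a_{(r)}}\ge A/(\kappa+1)$.

We claim that, except with probability $1/K$, one of the first $r$ symbols has $2^{U(c)}\ge r/(2k)$. This is automatic if $r<k$. Otherwise apply Lemma 6 to these symbols with $q=\lfloor\log(r/k)\rfloor$. Each target matches one of the resulting $q$-bit prefixes with probability at least $1/\Lambda$. All the targets fail with probability at most $e^{-J/\Lambda}\le1/K$.

On the event in the claim, the denominator is at least $A/(2k(\kappa+1))$. On its complement, the ratio is at most $K$. Adding the two contributions gives $\Phi$. ∎

The next bound shows that competitors do not accumulate from one level to the next. Let $X_j^*$ and $Y_j^*$ be the maxima of $X$ and $Y$ at depth $j$. For $v$ of depth $j\ge1$, put
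$$\omega(v)=2^{(X(v)-X_j^*)/s_j},\qquad Z_j=\sum_{v\text{ of depth }j}\omega(v).$$

**Lemma 11.** For every $j\in[L]$, $\mathbb E Z_j\le2\Lambda\Phi$.

*Proof.* For a node $u$ of depth $j-1$, let $Z(u)$ be the ratio in Lemma 10 with $a_c=M(uc)/s_j$ and $U=U_j$. For $j=1$ we have $Z_1=Z(\text{root})$, and the claim follows. Assume that $j\ge2$.

Since $0\le U_j\le\kappa$,
$$Y(u)\le\max_cX(uc)\le Y(u)+s_j\kappa.$$
In particular $X_j^*\ge Y_{j-1}^*$. Writing $\Delta(u)=(Y_{j-1}^*-Y(u))/s_j$, we obtain
$$Z_j\le\sum_uZ(u)\min\{1,2^{\kappa-\Delta(u)}\}.\tag{3}$$

Condition on all the noise except $\xi(u)$ and apply (1). As $s_{j-1}=\rho s_j$, for every $z\ge0$ we get
$$\Pr[\Delta(u)\le z]\le16^{z/\rho}\Pr[\Delta(u)=0].$$
The maximizer of $Y$ at depth $j-1$ is almost surely unique. Hence $\sum_u\Pr[\Delta(u)\le z]\le16^{z/\rho}$, and
$$\begin{aligned}
\mathbb E\sum_u\min\{1,2^{\kappa-\Delta(u)}\}
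&=\ln2\int_0^\infty2^{-z}\sum_u\Pr[\Delta(u)\le\kappa+z]\,dz\\
&\le\frac{K^{4/\rho}}{1-4/\rho}\le2\Lambda.
\end{aligned}$$
Each $Z(u)$ depends only on the level-$j$ targets, so it is independent of $\Delta(u)$. Lemma 10 and (3) finish the proof. ∎

*Proof* **(of Lemma 8).** Call a node $v$ *crowded* if at least $B$ other nodes $v'$ of the same depth satisfy $X(v')\ge X(v)-1$. We show that the prefixes of $x^*$ are unlikely to be crowded, and that the search succeeds when none of them is.

Fix $j\in[L]$. Condition on the noise at levels less than $j$ and on the level-$j$ targets. This determines $X$ at depth $j$. Since $s_j\ge1$, a crowded node at this depth satisfies $\omega(v)\le2Z_j/B$.

If $x^*$ lies below a node $v$ of depth $j$, then
$$X_j^*\le f(x^*)+P(x^*)\le X(v)+s_j\big(\xi(v)+R(v)\big),$$
where the first inequality holds because the noise is nonnegative. The variables $\xi(v)$ and $R(v)$ are independent of each other and of the conditioning. By Lemma 9 and Markov's inequality applied to $8^{\xi(v)+R(v)}$, the conditional probability that $x^*$ lies below $v$ is at most $4\Lambda\omega(v)^3\le4\Lambda\omega(v)^2$.

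Summing over crowded nodes, the conditional probability that $x^*_{\le j}$ is crowded is at most $8\Lambda Z_j^2/B$. A probability is at most its own square root, so Lemma 11 gives
$$\Pr[x^*_{\le j}\text{ is crowded}]\le\sqrt{8\Lambda/B}\;\mathbb EZ_j\le\frac{\epsilon}{2L}.$$
Thus, with probability at least $1-\epsilon/2$, no prefix of $x^*$ is crowded.

On this event we prove by induction that $x^*_{\le j}\in\mathcal B_j$. Write $v=x^*_{\le j}=uc$, with $u\in\mathcal B_{j-1}$. Choose an index $i$ and a target prefix $\beta$ that attain $U_j(c)$. Every child $uc'$ for which $g_i(c')$ begins with $\beta$ satisfies $U_j(c')\ge U_j(c)$.

Suppose that step 1, run with $(u,i,\beta)$, discards a prefix of $H_i(v)$. Then $B$ other disjoint cylinders have estimates at least $M(v)-1$. Each is a union of subtrees of children of $u$, so each contains a different child $v'\ne v$ with $M(v')\ge M(v)-1$. These children satisfy $X(v')\ge X(v)-1$, which makes $v$ crowded.

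Similarly, if step 2 discards $v$, then $B$ other nodes have estimates at least $X(v)-1$. Estimates never exceed the true values, so again $v$ is crowded. Hence $v\in\mathcal B_j$. In particular $x^*\in\mathcal B_L$, and the algorithm predicts it. ∎

## 5 Implications to Zero-sum Games

Let $F:\mathcal W\times\mathcal W\to[0,1]$ be a game in which the first player minimizes. An algorithm may query entries of $F$. It may also request, for either player, a linearly perturbed best response to a list of the opponent's strategies. Its *cost* is the number of calls plus the total number of strategies named in them. It outputs mixed strategies $(\mu,\nu)$, whose *gap* is
$$\max_yF(\mu,y)-\min_xF(x,\nu).$$

**Theorem 3.** (a) For the presentation of Theorem 2, expected gap at most $2\epsilon$ can be attained at cost $2^{O(\sqrt{\log N\log d/d})}\,\mathrm{poly}(\log N,1/\epsilon)$.

(b) For every presentation with $d\le\log N/(\log\log N)^2$, guaranteeing expected gap at most $1/2$ requires cost $2^{\Omega(\sqrt{\log N/d})}$. For $d=1$ it requires cost $\Omega(\sqrt N)$.

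Part (b) applies to all algorithms in this model, including those that do not use regret minimization.

## 6 Discussion

The equivalence between online and statistical learning in [1] needs nearly all of its $\log N$ perturbation directions. Two directions nevertheless suffice to go below every fixed power of $N$.

Our exponents match up to constants in each fixed dimension, but differ by a factor $O(\sqrt{\log d})$ in general. Accordingly, the least dimension that permits polylogarithmic complexity lies between the orders $\log N/(\log\log N)^2$ and $\log N/\log\log N$. We have not closed this gap.

The lower bound concerns one point per expert and unrestricted bounded losses. The upper bound counts oracle calls, uses non-explicit hash functions, and submits perturbations of large magnitude to an exact oracle. It would be interesting to obtain the same tradeoff from an explicit presentation.

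## A Omitted Proofs

*Proof* **(of Lemma 4).** By the minimax theorem, it suffices to fix a distribution $\nu$ over tests and find one subset of size at least $|A|/\Gamma$ that is flagged with $\nu$-probability at most $\delta$. Put $y=10d/\delta$ and $r=y^3$.

Let $A_1$ consist of the $\lfloor\delta|A|/2\rfloor\ge|A|/y$ points of $A$ whose point tests have the least mass. Their total mass is at most $\delta/2$. If halfspaces have no mass, take $A_1$. Otherwise let $\nu'$ be $\nu$ conditioned on halfspaces, and represent each halfspace by a boundary hyperplane that avoids $\mathcal W$.

Form a list of $r$ hyperplanes: the $d+1$ facet hyperplanes of a simplex containing $\mathcal W$ in its interior, and $r-d-1$ independent draws from $\nu'$. Call a set *defined* if it equals $A_1\cap\mathrm{conv}\{p_0,\dots,p_d\}$, where each $p_i$ is the unique common point of $d$ listed hyperplanes.

There are at most $r^{d(d+1)}$ ways to choose the indices describing a defined set. Fix one choice and condition on the hyperplanes with those indices. At least $r-(d+1)^2\ge r/2$ independent draws remain. If the set is split with $\nu'$-probability greater than $\delta/2$, the probability that no remaining draw splits it is at most $e^{-\delta r/4}$. Moreover,
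$$d(d+1)\ln r\le6d^2y<25d^2y\le\delta r/4.$$
By a union bound, we can fix a list for which every defined set that no drawn hyperplane splits has splitting probability at most $\delta/2$.

The list divides the enclosing simplex into at most $r^d$ closed cells. Each facet of a face of a cell is obtained by intersecting that face with a listed hyperplane. Each cell therefore has at most $r^d$ chains of faces. By Section 2.3, $A_1$ is covered by at most $r^{2d}$ defined sets, each contained in one cell. No drawn hyperplane splits any of them.

The largest of these sets has size at least $|A|/y^{6d+1}\ge|A|/\Gamma$. Each of the two kinds of tests flags it with mass at most $\delta/2$. ∎

*Proof* **(of Lemma 6).** Draw all the values $g_i(c)$ independently and uniformly. Fix $q$ and put $r=k2^q$. Fix sets $D_1,\dots,D_k\subseteq\{0,1\}^q$, each of size at most $2^q/\Lambda$.

For a given symbol $c$, the probability that the $q$-bit prefix of $g_i(c)$ lies in $D_i$ for every $i$ is at most $\Lambda^{-k}=1/(4K)$. The probability that at least $r$ symbols have this property is at most $\binom Kr(4K)^{-r}\le4^{-r}$.

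There are at most $2^r$ choices of $(D_1,\dots,D_k)$. The total failure probability is therefore at most $\sum_{q\ge0}2^{-k2^q}<1$. ∎

*Proof* **(of Theorem 3).** (a) We use the standard self-play argument [7]. Both players run Algorithm 1 with independent fresh noise, on the losses $F(\cdot,y_t)$ and $1-F(x_t,\cdot)$ respectively. They output their empirical distributions.

The law $p_t$ of a player's exact perturbed leader is determined by that player's past losses. The proof of Theorem 2 shows that every loss sequence satisfies
$$\sum_t\mathbb E_{w\sim p_t}\ell_t(w)-\min_w\sum_t\ell_t(w)\le\epsilon T/2.$$
Given the past, the two predictions are independent. By Lemma 8, each is within total variation distance $\epsilon/2$ of its player's $p_t$. Thus each player has expected average regret at most $\epsilon$. The gap of the output is the sum of the two average regrets. Each call names at most $T$ strategies, so the cost has the stated form.

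(b) Take a hidden sequence of length $n$ from Lemma 3, and define
$$F(x,y)=\tfrac12+\tfrac12\,\mathrm{sign}\big(\tau(y)-\tau(x)\big).$$
Consider an algorithm of cost $Q<n$. Simulate it up to cost $Q$, answering its $t$-th call as follows. Use $\tau_{t-1}$ in place of $\tau$ for the strategies named in the call, and use $\tau_t$ for the candidates in a best response. The $t$-th simulated call is then determined by the coins and $V_0,\dots,V_{t-1}$.

By (H1), each named strategy lies in $S_t$ with probability at most $p$. If none does, then all of them satisfy $\tau=\tau_{t-1}\le t-1$. In that case a value call is answered correctly. A best-response call minimizes an objective of the form $\psi(\min\{\tau(w),t\})-\sigma^\top w$, with $\psi$ and $\sigma$ determined by the coins and $V_0,\dots,V_{t-1}$. By Lemma 2(a), it adds at most $2p$ to the probability of a discrepancy. The true and simulated runs therefore agree with probability at least $1-2pQ$.

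The simulated output $(\mu,\nu)$ is determined by the coins and $V_0,\dots,V_Q$. By (H1), both $\mu(S_{Q+1})$ and $\nu(S_{Q+1})$ have expectation at most $p$. For any $w^*\in V_n$, the gap of this output is at least
$$F(\mu,w^*)-F(w^*,\nu)\ge1-\tfrac12\big(\mu(S_{Q+1})+\nu(S_{Q+1})\big).$$
The gap always lies in $[0,1]$. Hence the true output has expected gap at least $1-p-2pQ\ge3/4$, and by averaging the same holds for some fixed game. ∎
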